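# Learning a Reduction of a Nondeterministic Finite State Machine without the Complete Testing Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observable nondeterministic finite state machines (ONFSMs) can be learned efficiently when a few repetitions of a query reveal all of its responses. We ask what can be salvaged when this complete testing assumption fails: can the Learner at least find a *reduction*, a machine that answers every input and does nothing the target forbids? For targets with $n$ states and counterexamples of length at most $m$, we prove that the optimal query cost is $2^{\Theta(\min\{\sqrt{m\log n},\,n\log n\})}$. This cost already suffices to identify the target exactly without running the system at all. The cost remains $2^{\Omega(n)}$ when every input word has at most two responses. When the system resolves its choices uniformly at random, it lies between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$. The lower bounds are unconditional. They hold for binary alphabets, randomized Learners, adaptive experiments, and counterexamples of polynomial length.

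## 1. Introduction

Angluin's algorithm $L^*$ [1] learns a deterministic automaton from membership and equivalence queries. El-Fakih et al. [2] extended it to ONFSMs, using a Teacher who lists all responses to an input word. Pacharoen et al. [3] replaced this list by $k$ repetitions of the query. Their algorithm $L^*_{NM}$ has cost polynomial in $n$, $m$, and $k$ under the *complete testing assumption* [4], which says that $k$ repetitions expose every response. Other algorithms for nondeterministic Mealy machines appear in [5, 6].

When the assumption fails, $L^*_{NM}$ may stop without a solution. Exact learning is then hard for a simple reason. A system can hide a machine behind an output that it never produces, and automata cannot be learned in polynomial time from equivalence queries alone [7].

This argument says nothing about *reduction*, the other conformance relation defined in [3], because a reduction may simply omit the hidden branch. Every target has a deterministic reduction no larger than itself, and every experiment demonstrates legal behavior. It is therefore natural to expect that a Learner could find some reduction by imitating what it sees.

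The closest work on relaxing the goal is that of Volpato and Tretmans [8], who learn approximate models related to the system by refinement. Separating automata also admit many correct answers, but their Teacher announces which words are unconstrained (see [9]). Our system gives one legal answer without saying whether it had a choice, as in learning with multiple correct answers [10]. In language generation, replacing equality by containment can make learning much easier [11, 12]. Finally, Angluin and Kharitonov [13] used cryptographic assumptions to make membership queries useless for classes such as nondeterministic automata. We know of no previous lower bound for learning reductions of ONFSMs.

In this paper, we show that finding a reduction is, up to a polynomial in the worst-case cost, as hard as exact learning without experiments. For suitable polynomial $m$, enumerating all machines is optimal up to the constant in the exponent. We also rule out two natural remedies: limiting each input word to two responses, and making the system perfectly fair.

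The adversary argument follows Angluin's approximate fingerprints [7], whose quantitative form for DNF formulas is due to Hellerstein et al. [14]. The new difficulty is that the system must pass every test that the Learner can devise without revealing the target, while every small imitation of it must fail some test.

Section 2 defines the learning problem. Section 3 proves the tight bound. Section 4 treats the two restricted settings, and Section 5 concludes.

## 2. Background

The input and output alphabets $I$ and $O$ are fixed, and each contains $\{0,1\}$. Constants may depend on them. Logarithms are binary, and $n$ is sufficiently large.

*Definition 1 (machines).* An *ONFSM* is a tuple $M=(Q,I,O,\delta,q_0)$ with $\delta:Q\times I\to 2^{Q\times O}$, in which a state, an input, and an output determine at most one next state. It is *complete* if every $\delta(q,i)$ is nonempty, and a *DFSM* if every $\delta(q,i)$ is a singleton. Its language $\mathscr L(M)$ is the set of its input/output sequences, or *traces*. The *menu* after a trace $\tau$ on input $i$ is $\{o:\tau\cdot i/o\in\mathscr L(M)\}$.

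*Definition 2 (reduction).* A *target* is a complete ONFSM. A *reduction* of a target $M$ is a complete ONFSM $H$ with $\mathscr L(H)\subseteq\mathscr L(M)$.

Completeness excludes the machine with no transitions. Keeping one transition of $M$ for each state and input always gives a reduction.

*Definition 3 (box).* A *box* for $M$ is a resettable, possibly randomized device that answers each input with an output from the current menu, before seeing the next input. The *uniform box* chooses uniformly and independently from each menu.

*Definition 4 (cost).* The Learner is given $n$ and $m$ and has unlimited computing power. The target $M$ has at most $n$ states. Three operations are available.

(i) An *experiment* resets the box and applies one or more inputs, which may depend on earlier outputs. Its cost is the number of inputs.

(ii) An *equivalence query* submits any ONFSM $H$. The Teacher returns a trace in $\mathscr L(H)\triangle\mathscr L(M)$, or *yes* if there is none.

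(iii) A *reduction query* submits a complete ONFSM $H$. The Teacher returns a trace in $\mathscr L(H)\setminus\mathscr L(M)$, or *yes* if there is none.

Either query costs the number of states of $H$. The Learner *finishes* when it receives *yes* or a counterexample longer than $m$.

A cost *suffices* if some Learner always finishes within it. A cost is *necessary* if, for every randomized Learner, there are a target, a box, and a Teacher for which it finishes within that cost with probability at most $1/2$.

Thus an upper bound yields a reduction whenever the Teacher keeps to length $m$, and a lower bound cannot exploit longer counterexamples. The queries of [3] are special cases of (i) and (ii).

*Remark 5.* Two conventions matter. If the size of a hypothesis were free, majority voting over all candidates would finish in $O(n\log n)$ queries. If reduction queries accepted partial machines, they could test single traces, and $L^*$ would apply without any box.

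## 3. Inference of Reductions

### 3.1. Traps

*Definition 6 (trap).* Let $(M_\theta)$ be a finite family of targets and $H$ a DFSM. Let $o_1\cdots o_r$ be the response of $H$ to an input word $w$. We call $w$ a *trap for $H$ with error $\eta$* if there are nonempty sets $P_1,\dots,P_r$ of outputs such that

(i) $o_j\in P_j$ for $j<r$, and $o_r\notin P_r$;

(ii) for all but at most a fraction $\eta$ of the indices $\theta$, the successive menus of $M_\theta$ along this trace are $P_1,\dots,P_r$.

The indices violating (ii) are called *exceptional*.

**Lemma 7.** *Let $(M_\theta)$ be a finite family of targets with at most $n_0$ states over alphabets $I_0,O_0$. Let $B_\theta$ be boxes for them that keep no memory across resets. Suppose that the following hold for some $\varepsilon>0$.*

*(a) Every DFSM with $s\le1/\varepsilon$ states has a trap of length at most $m_0$ with error $s\varepsilon$.*

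*(b) There are a device $B$ independent of $\theta$ and sets $D_\theta$ of traces such that $B_\theta$ behaves as $B$ until the current trace enters $D_\theta$. Every experiment on $B$ enters $D_\theta$ with probability at most $\varepsilon$, for an independent uniform $\theta$.*

*Then cost $1/(2\varepsilon)$ is necessary over $I,O$ for $n\ge Cn_0$ and $m\ge Cm_0$, where $C$ depends only on $|I_0|$ and $|O_0|$. The hard instances are encodings of the given ones. The encoding preserves DFSM boxes, does not increase the maximum number of responses to an input word, and preserves uniform boxes if $|O_0|=2$.*

*Proof.* We first change the alphabets. Fix a surjection $\{0,1\}^a\to I_0$ and an injective code $O_0\to\{0,1\}^b$, with $b=\lceil\log|O_0|\rceil$. Replace each step by a block of $a+b$ steps. In the first $a$ steps, the machine reads input bits, treating other letters as $0$, and outputs $0$. In the remaining steps, it ignores its input and spells the code of any output in the menu. Boxes are encoded likewise.

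This multiplies the number of states by a constant and has the stated preservation properties. An experiment on an encoded box can be simulated by one on the original.

A DFSM $\widehat H$ over $I,O$ induces a DFSM $H$ over $I_0,O_0$ on the same states. To process $i$, feed $\widehat H$ a fixed preimage of $i$ followed by $0^b$, and decode the last $b$ outputs, arbitrarily if they are not a codeword.

Take a trap for $H$ and run $\widehat H$ on its encoding. There is a first block $j$ whose output is not $0^a$ followed by the code of a member of $P_j$. Earlier blocks spell the response of $H$. Hence, up to the first illegal output, all nonexceptional targets offer the same menus. Cutting there gives a trap for $\widehat H$ with the same error.

Next we assign an answer to each hypothesis $G$ with $s\le 1/\varepsilon$ states. Form a DFSM by keeping one transition for each state and input, adding a loop wherever there is none. Let $\tau\cdot i/o$ be the trace of its trap, with last menu $P$.

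- If $\tau\cdot i/o\in\mathscr L(G)$, return this trace. This always happens when $G$ is complete.
- If $\tau\notin\mathscr L(G)$, return $\tau$.
- Otherwise, observability implies that $G$ and the DFSM follow the same path on $\tau$, so $G$ has no transition on $i$ there. Return $\tau\cdot i/o'$ with $o'\in P$.

The answer is a correct counterexample for every nonexceptional target. The Teacher gives it whenever it is correct, and otherwise gives any correct answer.

Finally, consider an ideal session that always uses $B$ and these answers, stopped before its cost exceeds $1/(2\varepsilon)$. It is independent of the uniform index $\theta$, and the Learner does not finish in it. The real session can be coupled to agree with it unless $\theta$ is exceptional for some query or some experiment enters $D_\theta$. By the union bound, these events have total probability at most $\varepsilon$ times the expected cost, hence at most $1/2$. Averaging over $\theta$ completes the proof. □

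### 3.2. Sending a Hidden Bit

We now let the Teacher send a bit that almost every target receives but a small hypothesis does not. The following theorem is quoted in its Kazhdan constant form.

**Theorem 8** (Kassabov [15]). *There are constants $d$ and $\kappa>0$ such that every symmetric group $S_N$ has generators $g_1,\dots,g_d$ with the following property. In every orthogonal representation, each vector $v$ orthogonal to the invariant vectors satisfies $\max_j\|g_jv-v\|\ge\kappa\|v\|$.*

Let $\Gamma$ consist of letters for $g_1,\dots,g_d$, a letter $\mathtt t$, their formal inverses, and an identity letter $\mathtt e$. Its size is independent of $N$. For $x\in\Gamma^*$, $T\in S_N$, and $z\in[N]=\{1,\dots,N\}$, let $z\cdot x_T$ be the point reached from $z$ by applying $x$ from left to right, reading $\mathtt t$ as $T$. The word $x^{-1}$ is $x$ reversed with each letter inverted.

Fix $N\ge 4$ and a set $\mathcal T$ of $K$ permutations, any two of which agree on at most $N/2$ points, where
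$$N\le K\le (N/8)^{N/2}.$$
Such a set can be chosen greedily, since each choice excludes at most $2^N\lfloor N/2\rfloor!$ permutations. The next lemma uses the second moment argument familiar from two-source extraction [16].

**Lemma 9.** *There is $\ell_0=O(\log K)$ such that the following holds for all $\ell\ge\ell_0$. Let $X\subseteq\Gamma^\ell$ have density at least $1/s$, let $V\subseteq\mathcal T$ satisfy $|V|>2sN^2$, and fix a point $z_T$ for each $T\in V$. Then some $x\in X$ satisfies $1\cdot x_T=z_T$ for at most $2|V|/N$ members $T$ of $V$.*

*Proof.* Fix distinct $T,T'\in\mathcal T$. For real functions on $[N]^2$ with the Euclidean norm, put
$$(U_af)(z,z')=f(z\cdot a_T,\ z'\cdot a_{T'}),\qquad A=\frac1{|\Gamma|}\sum_{a\in\Gamma}U_a.$$
The operator $A$ is symmetric. Because of the identity letter, its eigenvalues are at least $-1+2/|\Gamma|$.

The generators $g_j$ have two orbits on $[N]^2$: the diagonal $\Delta$ and its complement. Their invariant functions of mean zero are therefore the multiples of the unit vector
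$$\varphi=(\mathbf 1_\Delta-1/N)/\sqrt{N-1}.$$
If $T$ and $T'$ agree on $r$ points, then $\langle U_{\mathtt t}\varphi,\varphi\rangle=(r-1)/(N-1)\le1/2$. Thus $\|U_{\mathtt t}\varphi-\varphi\|\ge1$.

Let $f=\alpha\varphi+v$ be a unit vector of mean zero, with $v\perp\varphi$, and let $\eta=\max_a\|U_af-f\|$. Theorem 8 gives $\|v\|\le\eta/\kappa$, and the letter $\mathtt t$ gives $|\alpha|\le\eta+2\|v\|$. Hence $1\le|\alpha|+\|v\|\le\eta(1+3/\kappa)$. Also,
$$\langle f,f-Af\rangle=\frac1{2|\Gamma|}\sum_a\|U_af-f\|^2\ge\frac{\eta^2}{2|\Gamma|}.$$
So on functions of mean zero, $A$ has norm at most an absolute constant $\lambda<1$. Choose the least $\ell_0$ with $\lambda^{\ell_0}\le1/K$.

For uniform $x\in\Gamma^\ell$, let $Y_T$ indicate that $1\cdot x_T=z_T$. The function
$$\psi(z,z')=(\mathbf 1_{z=z_T}-1/N)(\mathbf 1_{z'=z_{T'}}-1/N)$$
has mean zero and norm at most $1$. Therefore, for distinct $T,T'\in V$,
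$$\mathbb E[(Y_T-1/N)(Y_{T'}-1/N)]=(A^\ell\psi)(1,1)\le1/K.$$
For $Y=\sum_{T\in V}Y_T$, it follows that $\mathbb E[(Y-|V|/N)^2]\le2|V|$. Thus
$$\Pr[Y>2|V|/N]\le 2N^2/|V|<1/s,$$
and some member of $X$ avoids this event. □

Put $\rho=\lceil\log K/\log(N/2)\rceil$. Starting from $V=\mathcal T$, at most $\rho$ applications of Lemma 9 bring $|V|$ down to at most $2sN^2$.

*Definition 10 (monitor).* The *monitor* of $T$ has states $[N]\cup\{\bot\}$ and starts at $1$. Letters of $\Gamma$ act as above. A check letter $\mathtt c$ fixes $1$ and sends every other state to the absorbing state $\bot$. Other letters have no effect. The *value* of a word is $1$ if it leads to $\bot$, and $0$ otherwise.

**Lemma 11.** *Let $H$ be a DFSM with $s$ states whose inputs include $\Gamma\cup\{\mathtt c\}$. From any state of $H$, there are words $u^0,u^1$ over $\Gamma\cup\{\mathtt c\}$, of length $O(\log^2K/\log N)$, that lead to a common state. The word $u^0$ has value $0$ for every $T\in\mathcal T$, and $u^1$ has value $1$ for all but at most $2sN^2$ of them.*

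*Proof.* Start with empty words. Throughout, let $V$ be the set of $T$ for which $u^1$ has value $0$.

While $|V|>2sN^2$, partition $\Gamma^{\ell_0}$ according to the state that $H$ reaches from the current common state. Let $X$ be a largest class, fix $y\in X$, and obtain $x$ from Lemma 9 with $z_T=1\cdot y_T$. Append $yy^{-1}\mathtt c$ to $u^0$ and $xy^{-1}\mathtt c$ to $u^1$.

The two words still lead $H$ to a common state, and $u^0$ returns every monitor to $1$. A permutation remains in $V$ only if $1\cdot x_T=z_T$. Hence at most $\rho$ rounds occur. □

### 3.3. The Target Machines

The system will be asked to listen to a word and then speak its inverse. A box with enough memory can do so without knowing $T$, but a small hypothesis must make mistakes.

A hypothesis could evade this test by never finishing its answer, and the target has too few states to time the answer while checking it. We therefore make the system output its own clock. Two hidden bits determine whether the target checks the clock or the answer.

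Let $\omega\ge2$ be least with $\ell:=\omega(\omega+1)\ge\ell_0$. Then $\ell=O(\log K)$ and $\omega=O(N)$. The inputs are $\Gamma\cup\{\mathtt c,\#\}$, and the outputs are triples $(y,b_0,b_1)\in\Gamma\times\{0,1\}^2$.

The machine $M_T$ runs the monitor until the first $\#$, restarts it, and runs it until the second $\#$. It allows all outputs during this time and stores the two values $\mu,\nu$. Number the subsequent steps $j=1,2,\dots$. For $i\in\{0,1\}$, call the bit $b_i$ *correct* at step $j$ if it equals $1$ exactly when $\omega+i$ divides $j$.

(i) If $\mu=0$, the machine counts modulo $\omega+\nu$ and allows exactly the outputs in which $b_\nu$ is correct.

(ii) If $\mu=1$, it restarts the monitor and alternates *listening* and *speaking* phases, beginning with listening.

- While listening, it feeds the input letter to the monitor, substituting $\mathtt e$ for letters outside $\Gamma$.
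- While speaking, it feeds the output component $y$ to the monitor.
- A phase ends after a step with $b_0=b_1=1$. At the end of each speaking phase, the monitor is also fed $\mathtt c$.
- If the monitor is at $\bot$ when an input $\#$ arrives, exactly the outputs with $b_0=\nu$ are allowed. Otherwise all outputs are allowed.

This is a complete ONFSM with $O(N)$ states.

### 3.4. Correctness

**Proposition 12.** *There is a single DFSM $B$, with $K^{O(1)}$ states, that is a box for every $M_T$.*

*Proof.* After the second $\#$, let $B$ output both clock bits correctly. Since $\omega$ and $\omega+1$ are coprime, both bits equal $1$ exactly at the multiples of $\ell$. In each period of $2\ell$ steps, $B$ records the first $\ell$ inputs as a word $x\in\Gamma^\ell$, with the same substitution of $\mathtt e$. It then spells $x^{-1}$ in the component $y$. All its other output components are fixed arbitrarily.

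This behavior is legal when $\mu=0$. When $\mu=1$, the monitor is at $1$ at every check, so all outputs remain legal. The box needs $2^{O(\ell)}=K^{O(1)}$ states. □

**Proposition 13.** *Every DFSM $H$ with $s$ states has a trap for $(M_T)$ of length $O(\log^2K/\log N)$ with error $6sN^2/K$.*

*Proof.* Apply Lemma 11 twice in succession, appending $\#$ each time. This gives four words $U_{\mu\nu}$ that lead $H$ to one state $p$. The word $U_{\mu\nu}$ sets the stored values to $(\mu,\nu)$ for all but at most $4sN^2$ targets.

Starting from $p$, construct a word $v$ in rounds, initially with $V=\mathcal T$. While $|V|>2sN^2$, let $X\subseteq\Gamma^\ell$ be a largest set of words that lead from the current state to a common state. Let $y\in\Gamma^\ell$ consist of the first components of the response to $\mathtt e^\ell$ from that common state. Choose $x\in X$ by Lemma 9 with $z_T=1\cdot(y^{-1})_T$. Append $x\mathtt e^\ell$ to $v$, and retain in $V$ only those $T$ with $1\cdot(xy)_T=1$. There are at most $\rho$ rounds.

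Now consider the response of $H$ to $v$ from $p$. There are two cases.

(i) Some clock bit $b_\nu$ is incorrect at some step. Then $U_{0\nu}v$, cut at the first such step, is a trap with error $4sN^2/K$.

(ii) Both clock bits are always correct. When $\mu=1$, each round is then exactly one listening phase and one speaking phase. Every output is allowed during $v$, which contains no $\#$. Afterwards, the monitor is at $\bot$ for every $T\notin V$. Let $b$ be the component $b_0$ that $H$ outputs on a further $\#$. This bit does not depend on which word led to $p$. With $\nu=1-b$, the word $U_{1\nu}v\#$ is a trap with error $6sN^2/K$.

In both cases the length is $O(\rho\ell)=O(\log^2K/\log N)$. □

### 3.5. Complexity

**Theorem 14.** *There is a constant $C$ such that the following holds for $m\ge C\log n$. Put*
$$E=\min\{\sqrt{m\log n},\ n\log n\}.$$
*Cost $2^{\Omega(E)}$ is necessary, even if the box is a DFSM whose description is given to the Learner. Cost $2^{O(E)}$ suffices, using equivalence queries alone.*

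*Proof.* For the lower bound, take $N=\lfloor\gamma n\rfloor$ and $K=\lfloor2^{\gamma'E}\rfloor$. Choose the constant $\gamma$, and then $\gamma'$, small enough that the encoded targets have at most $n$ states, $K\le(N/8)^{N/2}$, and the encoded traps have length at most $m$. For large $C$ we also have $K\ge N^6$.

By Propositions 12 and 13, Lemma 7 applies with $\varepsilon=6N^2/K$ and $D_T=\emptyset$. Hence cost $K/(12N^2)=2^{\Omega(E)}$ is necessary. All targets share the same box, so disclosing it changes nothing.

For the upper bound, let $V$ be the set of targets on $[n]$, with initial state $1$, that are consistent with the answers so far. Initially $|V|\le(n+1)^{n|I||O|}$, so enumeration costs $2^{O(n\log n)}$.

For the other term, we use the sampled majority technique of [14, 17]. Let $W=2^{O(m)}$ be the number of input/output sequences of length at most $m$, and put
$$r=\left\lceil\sqrt{m/\log n}\right\rceil,\qquad \beta=\tfrac14W^{-1/r}.$$
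Draw $2r-1$ independent uniform members of $V$. The traces belonging to at least $r$ of them form a prefix-closed set. By the product construction, this set is the language of an ONFSM $H$ with at most $(n+1)^{2r-1}$ states.

Fix a sequence of length at most $m$. The probability that $H$ classifies it in a way shared by fewer than $\beta|V|$ candidates is at most $2^{2r-1}\beta^r=1/(2W)$. So some $H$ does this for no such sequence, and the Learner submits that $H$.

Every counterexample of length at most $m$ now removes at least $\beta|V|$ candidates. The total cost is
$$O(\beta^{-1}n\log n)\,(n+1)^{2r-1}=2^{O(\sqrt{m\log n})}.\qquad\square$$

In particular, the cost is $2^{\Theta(n\log n)}$ whenever $m\ge n^2\log n$.

## 4. Restricted Systems

The preceding targets have many responses to each input word, and their box always makes the same choices. We now remove each of these features in turn.

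### 4.1. Machines with Two Responses

The next proof combines hidden bits with the standard pigeonhole bound for remembering an indexed bit.

**Theorem 15.** *For $m\ge n^3$, cost $2^{\Omega(n)}$ is necessary even if every input word has at most two responses and the box is a DFSM known to the Learner.*

*Proof.* Take $N=\lfloor\gamma n\rfloor$ for a small constant $\gamma$, and $K=2^N$. The inputs are $\Gamma\cup\{\mathtt c,\#,\mathtt f,?\}$ and the outputs are $\{0,1\}$. The states are those of the monitor of $T$, the pairs $(j,b)\in\mathbb Z_N\times\{0,1\}$, an idle state, and a sink. The machine starts in the monitor.

- In the monitor, $\#$ leads from $\bot$ to $(0,0)$ and from any other state to $1$. The letter $\mathtt f$ leads to the idle state.
- In $(j,b)$, the letter $\#$ increments $j$, and $\mathtt f$ flips $b$ if $j=0$.
- The letter $?$ always leads to the sink. Its menu is $\{b\}$ in $(0,b)$, $\{0\}$ in the sink, and $\{0,1\}$ elsewhere.

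All remaining transitions outside the monitor are loops, and every input other than $?$ has menu $\{0\}$. Only the first $?$ can offer a choice, so every input word has at most two responses.

The box counts the letters $\#$ modulo $N$ and keeps one bit, initially $0$, for each residue. On $\mathtt f$ it flips the bit of the current residue. It answers the first $?$ with the bit of the current residue and otherwise outputs $0$.

To see that this is legal, suppose a target is in $(0,b)$ at the first $?$. It left the monitor before any $\mathtt f$, at a moment with the same residue as the present one. Since then it has counted exactly the flips at that residue. So the box outputs $b$, whatever $T$ is.

Let $H$ be a DFSM with $s<2^N$ states. Apply Lemma 11 successively $N$ times, appending $\#$ each time. For $a\in[N]$, let $U_a$ use the word $u^1$ in block $a$ and $u^0$ in every other block. All the words $U_a$ lead $H$ to a common state. For each $a$, the word $U_a$ leads all but at most $2sN^2$ targets to $(-a,0)$.

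For $x\in\{0,1\}^N$, put
$$v_x=\#\mathtt f^{x_1}\#\mathtt f^{x_2}\cdots\#\mathtt f^{x_N}.$$
The word $v_x\#^a$ takes $(-a,0)$ to $(0,x_a)$. Since $s<2^N$, two distinct words $v_x,v_{x'}$ lead $H$ from its common state to the same state. Choose $a$ with $x_a\ne x'_a$.

Then $H$ gives the same last output on $U_av_x\#^a?$ and $U_av_{x'}\#^a?$, although the required outputs differ. One of these words, cut at the first illegal output, is a trap with error $2sN^2/K$. Its length is $O(N^3/\log N)$. Apply Lemma 7 with $\varepsilon=2N^2/K$ and $D_T=\emptyset$. □

A box that alternates its free choice on successive resets reveals all responses of these machines in two consecutive repetitions. With that box, [3] learns them exactly at polynomial cost with $k=2$. Withholding at most one response per input word makes even a reduction exponentially expensive.

### 4.2. Uniformly Random Systems

A uniform box cannot deliberately avoid revealing the target. We need a test that a fair coin almost never fails, even against adaptive inputs, but that every small DFSM can be made to fail.

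Guessing many hidden bits is such a test, but a separate copy of the monitor for each guess uses too many states. We instead use receivers with $O(\log n)$ states. A hypothesis can simulate a few of these, so the input is allowed to exempt any few receivers from the guessing game. It must not be able to exempt most of them. Random parity equations have exactly this property, which is well known in proof complexity (see [18]).

**Lemma 16.** *There is a system of $8D$ linear equations over $\mathbb F_2$ in $D=O(n^3)$ variables, with at most three variables in each equation, such that*

*(a) any $n$ left-hand sides are linearly independent;*

*(b) no assignment satisfies more than $3/4$ of the equations.*

*Proof.* Let $D$ be the least power of two with $D\ge2^{16}(3n)^3$. Choose each left-hand side as the sum of three independent uniform variables, and each right-hand side uniformly.

If $j$ left-hand sides sum to zero, at least half of their $3j$ draws repeat an earlier draw. Hence (a) fails with probability at most
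$$\sum_{j=1}^n(8D)^j\,2^{3j}(3n/D)^{3j/2}\le\sum_{j\ge1}4^{-j}=\tfrac13.$$
By Hoeffding's inequality, (b) fails with probability at most $2^D\exp(-D)<1/3$. □

**Theorem 17.** *There is a constant $C$ such that, for uniform boxes and $m\ge Cn^5$, cost $2^{\Omega(n/\log n)}$ is necessary. Conversely, cost $2^{O(n)}$ is enough to identify the target from its uniform box with probability at least $1-2^{-n}$.*

*Proof.* Two inequivalent targets differ on a trace of length at most $2n$, since their languages have deterministic automata with at most $n+1$ states. Each trace of length $2n$ appears with probability at least $|O|^{-2n}$ when its inputs are applied. Repeating every input word of that length $O(n|O|^{2n})$ times therefore proves the upper bound.

For the lower bound, fix the system of Lemma 16. Name its variables by binary strings of length $\log D$. A *list* is a sequence of names, each followed by a semicolon. The inputs are $\Gamma\cup\{0,1,\mathtt ;,\mathtt c,\#\}$ and the outputs are $\{0,1\}$.

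*Construction.* The *level* of an equation stores two bits $z,h$, initially $0$. It also tracks the binary string read since the last semicolon or the start of the level. It remembers this string only while it is a prefix of the name of one of the equation's variables. Thus a level has $O(\log n)$ states. Its other actions are as follows.

- On a semicolon, it flips $z$ if the string names a variable of the equation.
- On $\mathtt c$, it sets $h:=h\vee z$ and then $z:=0$.
- On $\#$ with output $o$, the level is *passed* if $z$ equals the right-hand side or $o\ne h$. Otherwise the machine enters a sink.

Letters of $\Gamma$ are ignored. At all times, $z$ is the value of the left-hand side at an assignment determined by the inputs alone. That assignment records the parity of the occurrences of each name since the last $\mathtt c$ or the start of the level.

For a small constant $\gamma$, take $L=\lfloor\gamma n/\log n\rfloor$, $N=\lfloor\gamma n\rfloor$, and $K=2^N$. An index $\theta$ consists of an arbitrary sequence of $L$ equations and a permutation $T\in\mathcal T$. The machine $M_\theta$ runs the $L$ levels in order. If all are passed, it runs the monitor of $T$ until the next $\#$. There the only allowed output is the value of the word read by the monitor, and the machine enters the sink. Every other menu, including those in the sink, is $\{0,1\}$.

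The machine has $O(L\log n+N)$ states. We verify the hypotheses of Lemma 7 with $\varepsilon=(7/8)^L$, which exceeds $2N^2/K$ for large $n$.

*Experiments.* Let $B$ output independent fair bits, and let $D_\theta$ consist of the traces that pass all $L$ levels. The uniform box behaves as $B$ until the trace enters $D_\theta$.

Split the trace of an experiment on $B$ after each $\#$. Let $p_i$ be the fraction of equations whose level would be passed by segment $i$, with $p_i=0$ if there is no $i$th $\#$. Given the trace, the probability over $\theta$ of entering $D_\theta$ is $p_1\cdots p_L$.

Condition on everything before the output at the $i$th $\#$. This determines $p_1,\dots,p_{i-1}$ and the bits $z,h$ for every equation. At most $3/4$ of the equations are satisfied, and each remaining level is passed with probability $1/2$. So the conditional expectation of $p_i$ is at most $7/8$. It follows that $\mathbb E[p_1\cdots p_L]\le\varepsilon$.

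*Traps.* Let $H$ be a DFSM with $s\le1/\varepsilon<2^n$ states. From any state of $H$, we construct one segment that passes the level of every equation.

Start with empty words $w^0,w^1$. Throughout, let $V$ be the set of equations for which $w^1$ leaves $h=0$. While $|V|\ge n$, select $n$ members of $V$. By Lemma 16(a), each of the $2^n$ vectors of values of their left-hand sides is attained by a list of at most $n$ names. Two such lists $x,y$ with different vectors lead $H$ from the current state to the same state. Append $yy\mathtt c$ to $w^0$ and $xy\mathtt c$ to $w^1$.

Each round removes an equation from $V$. The two words always lead $H$ to a common state, and $w^0$ always leaves $h=0$. After at most $8D$ rounds, $|V|<n$. By Lemma 16(a) again, some list $\pi$ of fewer than $n$ names satisfies every equation in $V$.

The machine $H$ gives the same last output $o$ on $w^0\pi\#$ and $w^1\pi\#$. Choose the segment $w^{1-o}\pi\#$. The equations in $V$ are satisfied, and every other equation has $h=1-o\ne o$. Hence the level is passed whichever equation it uses. The segment has length $O(Dn\log D)$.

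Concatenating $L$ such segments brings every target to its monitor. Now apply Lemma 11. The machine $H$ gives the same last output $o$ on $u^0\#$ and $u^1\#$. Appending $u^{1-o}\#$ completes a trap of length $O(n^5)$ with error $2sN^2/K\le s\varepsilon$.

By Lemma 7, cost $\frac12(8/7)^L=2^{\Omega(n/\log n)}$ is necessary. □

## 5. Discussion and Conclusions

Without the complete testing assumption, relaxing equivalence to reduction does not restore efficient learning. For sufficiently large polynomial $m$, the bounds on the cost are as follows.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Arbitrary target and box | $2^{\Omega(n\log n)}$ | $2^{O(n\log n)}$ |
| At most two responses | $2^{\Omega(n)}$ | $2^{O(n\log n)}$ |
| Uniform box | $2^{\Omega(n/\log n)}$ | $2^{O(n)}$, with high probability |

Pacharoen et al. [3] observe that machines with exponentially many responses cannot be learned efficiently by repeating queries until all responses appear. Theorem 17 shows that no alternative strategy avoids a nearly exponential worst case, even for a perfectly fair system and the weaker goal of finding one reduction.

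These results concern explicit finite-state hypotheses and a Teacher who chooses counterexamples adversarially. The upper bounds count query cost and not computation time. The logarithmic gaps in the exponents of the last two rows remain open, as does the effect of requiring shortest counterexamples.
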